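\documentclass{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\par\nopagebreak}

\begin{document}
\title{When Can Robust and Sparse Linear Regression Be Tuning-Free?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
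Several estimators for sparse linear regression with adversarial outliers in the response use neither the sparsity $s$ nor the number of outliers $o$. We determine when this convenience costs accuracy, for Gaussian covariates in dimension $d\ge n$ and $s\le d^{1/3}$. For every log-concave noise density, we characterize up to numerical constants the error bounds that a single estimator can satisfy: a monotone bound $r(s,o)$ is attainable if and only if $r(s,0)+r(1,o)$ dominates the minimax rate at every $(s,o)$. Either of $s$ and $o$ can therefore be unknown at no cost. When both are unknown, the worst-case loss is a factor of exact order $(n/\log d)^{1/6}$. Convex programs reach the attainable bounds up to a factor $\sqrt{\log n}$. The loss requires an adversary who sees the whole sample: under i.i.d.\ contamination the minimax rates are the same, and one estimator attains all of them. Finally, for a fixed piecewise absolutely continuous noise density of bounded variation, with arbitrary tails, the loss stays bounded if and only if the density has finite Fisher information or has a jump.
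\end{abstract}

\section{Introduction}
The best penalty level for the Lasso \cite{Tib} depends on the noise scale and on the sparsity. The square-root Lasso \cite{BCW} and SLOPE \cite{BLT} remove these inputs without changing the rate. Outliers introduce another unknown quantity. We study the model
\begin{align}\label{model}
y_i=x_i^\top\beta^*+\xi_i+\sqrt n\,\theta_i,\qquad i=1,\dots,n,
\end{align}
where $\beta^*\in\R^d$ has at most $s$ nonzero entries and the $\xi_i$ are i.i.d.\ with density $f$. Any intercept is absorbed into $f$. The vector $\theta$ has at most $o$ nonzero entries. It is chosen, possibly at random, by an adversary who sees $\beta^*$ and $\{x_i,\xi_i\}_{i=1}^n$.

Following Minsker, Ndaoud and Wang \cite{MNW}, Sasai and Fujisawa \cite{SF} construct an estimator that uses none of $s$, $o$ and the noise scale. For standard Gaussian covariates and a fixed confidence level, it satisfies
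\begin{align}\label{SFbound}
\|\hat\beta-\beta^*\|_2\lesssim \E|\xi_1|\left(\sqrt{\frac{s\log(ed/s)}n}+\frac on\sqrt{\log\frac no}\right),
\end{align}
where $\lesssim$ hides a numerical factor. Their bound for the intercept improves when $o$ is supplied. This raises a basic question: can one estimator always do as well as an estimator that is told $s$ and $o$? For Gaussian noise, \eqref{SFbound} nearly says so. We answer the question for the coefficients, one noise density at a time.

The answer can be negative even when $f$ is known. Put $N=n/\log d$, and let the noise be $\chi^2$ with three degrees of freedom. Consider the two situations
\[
s\asymp N^{1/4},\ \ o=0\qquad\text{and}\qquad s=1,\ \ o\asymp\sqrt{n\log d}.
\]
The minimax $\ell_2$ error is of order $N^{-1/2}$ in each. We prove that every estimator has error at least of order $N^{-5/12}$ in one of them.

This is an instance of a general law. Let $R(s,o)$ be the minimax error. For every log-concave $f$, a monotone bound $r$ is satisfied, up to a constant, by one estimator at all $(s,o)$ exactly when
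\begin{align}\label{law}
r(s,0)+r(1,o)\gtrsim R(s,o)\qquad\text{for all }(s,o).
\end{align}
Thus tuning-free minimax estimation is possible exactly when the minimax rate is a sum of a sparsity term and an outlier term. For a fixed density, we show that this happens only at the two extremes of regularity. Gaussian, Student, uniform and Pareto noise allow it, while triangular and semicircular noise do not.

Section \ref{sec:related} discusses earlier work and the idea of the proof, and Section \ref{sec:result} states the main results. The upper and lower bounds behind them are given in Sections \ref{sec:upper} and \ref{sec:lower}. All proofs are in the appendix.

\section{Related Work and Our Approach}\label{sec:related}
The bounds for model \eqref{model} in \cite{DT,Tho,MNW,SF} are all sums of a term in $s$ and a term in $o$. Rates of this form are the usual pattern under contamination \cite{CGR}. An exception is \cite{DGKPX}, which finds a logarithmic interaction between dimension and contamination for Gaussian noise and a weaker, i.i.d.\ adversary. A single unknown parameter can be handled by Lepski's method \cite{Lep}; for the contamination level, see \cite{JOR}.

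The closest impossibility result that we know is due to Liu and Gao \cite{LG}. For estimating a density at a point, they show that one cannot adapt to both the smoothness and the contamination level. There the contamination term itself depends on the smoothness, and i.i.d.\ contamination suffices. Our obstruction in $\ell_2$ is of a different kind. The usual two-point contamination term is of order $o/n$ at every sparsity, and the obstruction disappears under i.i.d.\ contamination. Adversaries who see the sample are known to be stronger than those who do not in mean testing \cite{CHLLN}, although the two are equivalent if the sample may be enlarged polynomially \cite{BV}. In our problem they give the same minimax rates and different adaptive rates.

Rates faster than $n^{-1/2}$ for irregular noise are classical \cite{IH}. Compton and Schramm \cite{CS} attain them up to logarithms in regression with unknown symmetric log-concave noise, without sparsity or adversarial outliers. They also prove a lower bound in terms of the Hellinger modulus.

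To describe our approach, think of $f$ as a smooth part plus a rough part, such as the edge of its support. The rough part is very informative, but few observations fall in it. Suppose that $\beta^*=0$. The adversary proceeds as follows.
\begin{enumerate}
\item It inspects the smooth part of the sample. There are so many $s$-sparse vectors that, by chance, some fit this part as well as a true coefficient vector would.
\item It draws one of them from a posterior distribution.
\item It spends its outliers on moving the rough part to agree with that vector.
\end{enumerate}
The result looks like a clean sample with $s$-sparse coefficients. Our proofs use the following earlier ideas.
\begin{itemize}
\item \textbf{Lower bounds.} The second-moment calculation is that of sparse detection \cite{ITV}. Coupling a mixture to a null sample in Hamming distance is used in private testing \cite{ASZ}; see also \cite{CHLLN}. The lower bound of \cite{CS} also separates a regular component from a remainder.
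\item \textbf{Tests.} Our tests combine those of $\rho$-estimation \cite{BBS} with Huber's censoring of the likelihood ratio \cite{Hub65}. For the sample complexity of robust binary tests, see \cite{VPJ}.
\item \textbf{Selection and computation.} We select among levels as in \cite{Lep,JOR}. Our convex loss is Huber's clipped log-likelihood \cite{Hub64}.
\end{itemize}

\section{Method and Result}\label{sec:result}
\subsection{Method}
We write $k=s\log d$, $N=n/\log d$ and $f_t=f(\cdot-t)$. The variable $Z$ is standard Gaussian with density $\phi$, and $\phi_h$ is the density of $hZ$. The following assumption is in force throughout.

\begin{assumption}\label{a:design}
The $x_i$ are i.i.d.\ $\mc N(0,I_d)$ and independent of the noise, and $d\ge n\ge2$. The pair $(s,o)$ lies in $\mc S=\{1,\dots,\bar s\}\times\{0,\dots,\bar o\}$, where
\[
\bar s=\lfloor\min\{d^{1/3},c_0N\}\rfloor\ge1,\qquad \bar o=\lfloor c_0n\rfloor,
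\]
and $c_0$ is a sufficiently small numerical constant. In particular, $n$ and $d$ are large.
\end{assumption}

\begin{definition}[Price of adaptation]
For $q\in[1,2]$, let $\mc E_q(\hat\beta;s,o)$ be the smallest $r$ such that $\PP(\|\hat\beta-\beta^*\|_q>r)\le1/4$ whenever $\|\beta^*\|_0\le s$ and the adversary changes at most $o$ responses. With infima over all estimators, which may depend on $f$, set
\[
R_q(s,o)=\inf_{\hat\beta}\mc E_q(\hat\beta;s,o),\qquad
\Pi_q(f)=\inf_{\hat\beta}\max_{(s,o)\in\mc S}\frac{\mc E_q(\hat\beta;s,o)}{R_q(s,o)}.
\]
\end{definition}

For integrable $g\ge0$, let $V(g)$ be the total mass of $|g'|$ in the sense of distributions, that is, the total variation of $g$. Let $I(g)=4\|(\sqrt g)'\|_2^2$ be the Fisher information, with $I(g)=\infty$ if $\sqrt g\notin H^1(\R)$.

\begin{definition}[Split rate]
A split is a decomposition $f=g_1+g_2$ with $g_1,g_2\ge0$. For real $k>0$ and $o\ge0$, with $1/0=\infty$, define
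\begin{align}\label{rho}
\rho(k,o)=\sup_{f=g_1+g_2}\min\left\{\frac{k+o}{nV(g_1)},\ \sqrt{\frac k{nI(g_2)}}\right\}.
\end{align}
\end{definition}
The definition and the inequality $V(f)\le V(g_1)+\sqrt{I(g_2)}$ give, when $V(f)<\infty$,
\begin{align}\label{rhoprop}
\frac{k+o}n\le V(f)\rho(k,o)\le2\max\left\{\frac{k+o}n,\sqrt{\frac kn}\right\},\qquad
\frac{\rho(k,o)}{\rho(k',o')}\le\max\left\{\frac{k+o}{k'+o'},\sqrt{\frac k{k'}}\right\}.
\end{align}

\begin{definition}[Divergence and test]\label{d:test}
For laws $P,P'$ with densities $p,p'$, put $\nu=(P+P')/2$ and $\ell=(p'-p)/(p'+p)$, with $0/0=0$. Put $w=\ell/(k+o|\ell|)$, and define
\[
D_{k,o}(P,P')=n\int \ell w\,d\nu,\qquad T_{k,o}(P,P')=\sum_{i=1}^nw(x_i,y_i)-n\int w\,d\nu .
\]
Let $P_{\beta,g}$ be the law of a clean observation with coefficients $\beta$ and noise density $g$. The quantity $D_{k,o}(P_{\beta,f},P_{\beta',f})$ depends only on $h=\|\beta-\beta'\|_2$. We call it $\Delta_{k,o}(h)$, so that
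\[
\Delta_{k,o}(h)=\E D_{k,o}(f,f_{hZ}),\qquad\text{and we set}\quad\omega(k,o)=\sup\{h:\Delta_{k,o}(h)\le1\}.
\]
\end{definition}

The estimator needs only the following information about the noise. Here $A\ge1$ is a fixed integer, which we treat as a numerical constant.

\begin{assumption}\label{a:list}
We have $V(f)\le d^A$ and $\PP(|\xi_1|\le d^A)\ge0.95$. A list $\mc G$ of at most $d^A$ densities is given, one of which is within $L_1$ distance $1/n$ of $f$.
\end{assumption}

A known log-concave density can be standardized to mean $0$ and variance $1$. Then $V(f)=2\|f\|_\infty\le2$, and we take $\mc G=\{f\}$. A longer list, formed from a grid, accommodates an unknown intercept and noise scale in polynomial ranges.

A \emph{path} is a sequence of distinct points $(s_j,o_j)_{j=1}^J$ of $\mc S$ that is nondecreasing in both coordinates. Note that $J\le n$. We write $k_j=s_j\log d$.

\begin{algorithm}[H]
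\caption{ESTIMATION-ALONG-A-PATH}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\{y_i,x_i\}_{i=1}^n$, a path, and the list $\mc G$
\STATE Take an $\bar s$-sparse $\tilde\beta$ with $|y_i-x_i^\top\tilde\beta|\le d^A$ for at least $0.8n$ indices.
\STATE $\mc P_j\leftarrow\{P_{\beta,g}:\ \beta\in d^{-A-2}\mathbb Z^d,\ \|\beta\|_0\le s_j,\ \|\beta-\tilde\beta\|_2\le5d^A,\ g\in\mc G\}$ for each $j$.
\STATE $\mc C_j\leftarrow\{P\in\mc P_j:\ T_{k_j,o_j}(P,P')\le200A\text{ for all }P'\in\mc P_j\}$ for each $j$.
\STATE Find the least $j$ with $\bigcap_{l\ge j}\mc C_l\ne\emptyset$, and return an element $P_{\hat\beta,\hat g}$ of this intersection.
\end{algorithmic}
\end{algorithm}
If a step cannot be carried out, the algorithm reports failure and sets $\hat\beta=0$.

\subsection{Result}
Our first theorem makes \eqref{law} precise. Its constants do not depend on $f$.

\begin{theorem}\label{t:main}
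Let $f$ be log-concave and $q\in[1,2]$.
\begin{enumerate}
\item[(i)] For all $(s,o)\in\mc S$, we have $R_q(s,o)\asymp s^{1/q-1/2}\rho(s\log d,o)$.
\item[(ii)] For all $(s,o)\in\mc S$, every estimator satisfies
\[
\mc E_q(\hat\beta;s,0)+\mc E_q(\hat\beta;1,o)\gtrsim R_q(s,o).
\]
\item[(iii)] Let $r\ge0$ be nondecreasing in both arguments, with $r(s,0)+r(1,o)\ge R_q(s,o)$ on $\mc S$. Then there is a path for which Algorithm \ref{alg} satisfies $\mc E_q(\hat\beta;s,o)\lesssim r(s,o)$ on all of $\mc S$.
\end{enumerate}
Consequently,
\begin{align}\label{price}
\Pi_q(f)\asymp\max_{(s,o)\in\mc S}\frac{R_q(s,o)}{R_q(s,0)+R_q(1,o)}.
\end{align}
\end{theorem}

\begin{remark}
If $s$ is known, the path $(s,0),(s,1),\dots,(s,\bar o)$ attains the minimax rate for all $o$. If $o$ is known, the path $(1,o),\dots,(\bar s,o)$ attains it for all $s$. A price arises only when both are unknown.
\end{remark}

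\begin{corollary}\label{c:size}
\begin{enumerate}
\item[(i)] The supremum of $\Pi_2(f)$ over log-concave densities is of order $(n/\log d)^{1/6}$.
\item[(ii)] Let $f(u)\propto u^{\alpha-1}e^{-u}\ind_{u>0}$ with $1<\alpha<2$, and let $d\ge n^{3-3\alpha/2}$. With constants depending on $\alpha$,
\[
R_2(s,o)\asymp\left(\frac kn\right)^{1-\frac1\alpha}\left(\frac{k+o}n\right)^{\frac2\alpha-1}+\frac on,\qquad
\Pi_2(f)\asymp\left(\frac n{\log d}\right)^{\frac{(\alpha-1)(2-\alpha)}{2\alpha}}.
\]
\end{enumerate}
\end{corollary}
The example in the introduction is the case $\alpha=3/2$. The next theorem assumes neither log-concavity nor any moment.

\begin{theorem}\label{t:dich}
Fix a density $f$ of bounded variation, and let $n\to\infty$ with $n/\log d\to\infty$.
\begin{enumerate}
\item[(i)] If $I(f)<\infty$, or if $f$ has a jump, then $\Pi_2(f)$ stays bounded.
\item[(ii)] If $f$ is absolutely continuous on $\R$ and $I(f)=\infty$, then $\Pi_2(f)\to\infty$.
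\end{enumerate}
These cases exhaust the piecewise absolutely continuous densities of bounded variation.
\end{theorem}

Finally, we identify the source of the price. By \emph{i.i.d.\ contamination at level $o$} we mean that the triples $(x_i,\xi_i,\theta_i)$ are i.i.d.\ with $\PP(\theta_i\ne0)\le o/n$. The outlier $\theta_i$ may still depend on $(x_i,\xi_i)$.

\begin{theorem}\label{t:iid}
Let $f$ be log-concave. Under i.i.d.\ contamination, the minimax $\ell_2$ error at $(s,o)\in\mc S$ is again of order $\rho(s\log d,o)$. A single estimator attains this order for all $(s,o)\in\mc S$.
\end{theorem}

\begin{remark}
The restriction $s\le d^{1/3}$ keeps sparse detection as hard as sparse estimation, which the lower bound uses. We do not determine the attainable bounds for $s\ge\sqrt d$ or for other designs. We also do not treat the gap for the intercept in \cite{SF}.
\end{remark}

\section{Estimation of the Sparse Coefficients}\label{sec:upper}
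\subsection{ESTIMATION-ALONG-A-PATH}
\begin{theorem}\label{t:path}
Suppose that Assumption \ref{a:list} holds, and let $j$ satisfy $s_j\ge s$ and $o_j\ge o$. Under either type of contamination, with probability at least $1-1/d$, Algorithm \ref{alg} does not fail and
\[
\|\hat\beta\|_0\le s_j,\qquad D_{k_j,o_j}(P_{\hat\beta,\hat g},P_{\beta^*,f})\le C_0,\qquad\|\hat\beta-\beta^*\|_2\le\omega(C_0k_j,C_0o_j),
\]
where $C_0$ is a numerical constant.
\end{theorem}

A path fixes how sparsity is traded against outliers. Any additive bound determines one.

\begin{corollary}\label{c:path}
Suppose that Assumption \ref{a:list} holds. Let $a,b\ge0$ be nondecreasing functions with $a(s)+b(o)\ge s^{1/q-1/2}\omega(C_0k,C_0o)$ on $\mc S$. Then some path gives $\mc E_q(\hat\beta;s,o)\le3(a(s)+b(o))$ on all of $\mc S$.
\end{corollary}

\subsection{PENALIZED-CLIPPED-LIKELIHOOD}
Algorithm \ref{alg} is an exhaustive search. For known log-concave $f$, convex programs can replace it. The cost is the same factor $\sqrt{\log(n/o)}$ that appears in \eqref{SFbound}.

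Take $f$ upper semicontinuous. Let $S$ be the right derivative of $-\log f$, equal to $-\infty$ to the left of the support and $+\infty$ to the right of it. For $\tau>0$, define
\begin{align}\label{psi}
\psi=\max\{-1,\min\{1,S/\tau\}\},\qquad m=\int f\,d\psi,
\end{align}
and let $\Psi$ be a primitive of the nondecreasing function $\psi$. For $(s,o)\in\mc S$, put $\tilde o=o\sqrt{\log(en/o)}$, with $\tilde o=0$ if $o=0$. Set
\[
t=C_1\rho(k,\tilde o),\qquad\tau=\frac k{(k+\tilde o)t},\qquad\lambda=C_2\sqrt{\frac{nm\log d}\tau},
\]
and let $\hat\beta_{s,o}$ minimize $\sum_i\Psi(y_i-x_i^\top\beta)+\lambda\|\beta\|_1$. Along a path, write $\hat\beta_j$ and $t_j$ for these quantities. Let $\hat\jmath$ be the least $j$ such that $\|\hat\beta_j-\hat\beta_l\|_2\le2t_l$ for all $l\ge j$.

\begin{theorem}\label{t:convex}
There are numerical constants $C_1,C_2$ with the following property. If $f$ is log-concave, $s_j\ge s$ and $o_j\ge o$, then $\|\hat\beta_{\hat\jmath}-\beta^*\|_2\le3t_j$ with probability at least $1-1/d$. In particular, for $q=2$, every bound in Theorem \ref{t:main}(iii) is attained up to a factor of order $\sqrt{\log n}$ by solving at most $n$ convex programs.
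\end{theorem}

\section{Planting of Sparse Coefficients}\label{sec:lower}
The two theorems of this section hold for every density $f$. The first describes what the adversary of Section \ref{sec:related} achieves. Of the two models it compares, one has no outliers and the other has $\beta^*=0$.

\begin{theorem}\label{t:plant}
Let $(s,o)\in\mc S$ with $o\ge k$, and let $h>0$ satisfy
\begin{align}\label{plantcond}
\Delta_{k,o}(h)\le10^{-3},\qquad n\|f*\phi_h-f\|_1\le o/10.
\end{align}
Then every estimator satisfies
\[
\mc E_q(\hat\beta;s,0)+\mc E_q(\hat\beta;0,o)\ge s^{1/q-1/2}h.
\]
Moreover, the minimax $\ell_2$ error at $(s,o)$ under i.i.d.\ contamination is at least $h/2$.
\end{theorem}

The second condition in \eqref{plantcond} lets the adversary adjust the marginal law of the responses. When $o<k$, a bound without outliers suffices.

\begin{theorem}\label{t:fano}
For $1\le s\le\bar s$, we have $R_q(s,0)\ge s^{1/q-1/2}\rho(k,0)/100$.
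\end{theorem}

\appendix
\begin{center}\textbf{Appendix}\end{center}
The letters $c,C$ denote positive numerical constants that may change between occurrences. The constant $c_0$ is chosen last. The standard concentration, contraction and logarithmic Sobolev inequalities that we use can be found in \cite{BLM}.

\section{Key Tools in Sections \ref{sec:upper} and \ref{sec:lower}}
We use three propositions, which are proved in Section \ref{sec:props}. The first analyzes the tests. The other two relate the divergence to splits of $f$.

\begin{proposition}\label{p:test}
Let $(k_l,o_l)_{l\le J}$ be nondecreasing, with $J\le d$ and $k_1\ge\log d$. Let $\bar{\mc P}_l$ be deterministic families of laws with $|\bar{\mc P}_l|\le e^{10Ak_l}$. Fix $j$ and $P\in\bigcap_{l\ge j}\bar{\mc P}_l$. Suppose that an i.i.d.\ sample is drawn from a law $P^*$ with $\TV(P^*,P)\le(k_j+o_j)/n$, and that at most $o_j$ observations are then altered.

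With probability at least $1-d^{-5}$, the following holds for all subfamilies $\mc P_l\subset\bar{\mc P}_l$ that contain $P$ for $l\ge j$: lines 3--4 of Algorithm \ref{alg} return some $\hat P\in\mc P_j$ with $D_{k_j,o_j}(P,\hat P)\le800A$.
\end{proposition}

\begin{proposition}\label{p:split}
For every split $f=g_1+g_2$ and every $h>0$,
\begin{align}
\Delta_{k,o}(h)&\le\frac{nhV(g_1)}{2(k+o)}+\frac{nh^2I(g_2)}{4k},\label{splitD}\\
\E\,\mathrm{KL}(f_{hZ}\,\|\,f*\phi_h)&\le4hV(g_1)+h^2I(g_2)/2.\label{splitKL}
\end{align}
\end{proposition}

\begin{proposition}\label{p:lc}
Let $f$ be log-concave. Then $n\|f*\phi_h-f\|_1\le2(k+o)\Delta_{k,o}(2h)$. If $k+o\le10^{-4}n$, then also $\omega(k,o)\le C\rho(k,o)$.
\end{proposition}

\section{Proofs of the Theorems}
\subsection{Proofs of Theorem \ref{t:path} and Corollary \ref{c:path}}
By Hoeffding's inequality, $\beta^*$ is admissible in line 1 with probability at least $1-e^{-cn}$. Next consider the sets $\{x:|x^\top v|\le1/2\}$, where $v$ is a $2\bar s$-sparse unit vector. Each has probability below $0.4$, and the class has growth function at most $(nd)^{C\bar s}$. By the Vapnik--Chervonenkis inequality, with probability at least $1-d^{-2}$ none of them contains more than $n/2$ of the $x_i$. At least $0.6n$ indices satisfy $|x_i^\top(\tilde\beta-\beta^*)|\le2d^A$, so $\|\tilde\beta-\beta^*\|_2\le4d^A$.

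On this event, $\mc P_l$ is contained in the deterministic family $\bar{\mc P}_l$ defined in the same way by the ball of radius $9d^A$ around $\beta^*$. Its size is at most $d^A\{d(18d^{2A+2}+1)\}^{s_l}\le e^{10Ak_l}$.

Round $\beta^*$ to the nearest grid point $\bar\beta$, and take $g\in\mc G$ with $\|g-f\|_1\le1/n$. Then $P=P_{\bar\beta,g}$ lies in $\mc P_l$ for $l\ge j$. Since $\|f_t-f\|_1\le|t|V(f)$, we have $\TV(P,P_{\beta^*,f})\le1/n$. Apply Proposition \ref{p:test}, with $P^*=P_{\beta^*,f}$ in the adversarial case and with $P^*$ the contaminated law in the i.i.d.\ case. We obtain $\hat P\in\mc P_j$ and $D_{k_j,o_j}(P,\hat P)\le800A$.

By Lemma \ref{l:phi}(a), $D_{k_j,o_j}(P,P_{\beta^*,f})\le1$. Part (b) gives $D_{k_j,o_j}(\hat P,P_{\beta^*,f})\le6(800A+1)$, and part (c) completes the proof of the theorem.

For the corollary, define for $t\ge\max\{a(1),b(0)\}$
\[
s(t)=\max\{s\le\bar s:a(s)\le t\},\qquad o(t)=\max\{o\le\bar o:b(o)\le t\}.
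\]
The distinct values of $(s(t),o(t))$ form a path. Given $(s,o)$, apply the theorem at the point with $t=\max\{a(s),b(o)\}$. The error vector is $2s(t)$-sparse, so its $\ell_q$ norm is at most $\sqrt2\{a(s(t))+b(o(t))\}\le3t$. \qed

\subsection{Proof of Theorem \ref{t:convex}}
It suffices to show that $\|\hat\beta_{s,o}-\beta^*\|_2\le t$ with probability at least $1-d^{-2}$ whenever $s$ and $o$ are valid upper bounds. A union bound over $l\ge j$ then gives $\hat\jmath\le j$, and hence the bound $3t_j$. The last assertion follows from \eqref{rhoprop} and the path constructed above.

By Lemma \ref{l:score}(c), $t/C_1\ge\min\{(k+\tilde o)/(10nm),\sqrt{k/(22n\tau m)}\}$. Since $k/\tau=(k+\tilde o)t$ and $\tau t\le1$, this gives
\begin{align}\label{Mlarge}
nm/\tau\ge M:=nmt\ge C_1(k+\tilde o)/22 .
\end{align}
By \eqref{rhoprop}, we also have $t\le1/(4\|f\|_\infty)$ when $c_0$ is small.

\step{Step 1: The noise}
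Let $G_i(z)=\Psi(\xi_i-z)-\Psi(\xi_i)+\psi(\xi_i)z$, and let $\bar z$ be $z$ clipped to $[-t,t]$. The function $G_i$ is convex and nonnegative, with $G_i(0)=0$. Therefore
\[
\Psi(\xi_i-z)-\Psi(\xi_i)\ge\varphi_i(z):=G_i(\bar z)-\psi(\xi_i)z.
\]
The function $\varphi_i$ has Lipschitz constant $L_i=|\psi(\xi_i)|+\psi(\xi_i+t)-\psi(\xi_i-t)\le3$. Lemma \ref{l:score}(b) gives $\E L_i^2\le45m/\tau$.

The conditional mean $\E_Z\varphi_i(rZ)$ lies in $[0,2t]$ for every $r$. By Lemma \ref{l:score}(a),
\[
\E\varphi_i(tZ)\ge\PP(Z\ge1)\int_0^t\E[\psi(\xi_i+z)-\psi(\xi_i-z)]\,dz\ge mt^2/60.
\]
Chernoff's bounds show that, with probability at least $1-2e^{-cM}$,
\[
\sum_iL_i^2\le90nm/\tau,\qquad\sum_i\E_Z\varphi_i(tZ)\ge Mt/120.
\]

\step{Step 2: The covariates}
Let $\mc U=\{v:\|v\|_2\le t,\ \|v\|_1\le Mt/\lambda\}$. Consider any fixed $L_i$-Lipschitz functions $\varphi_i$ that vanish at $0$. Symmetrization, contraction and Gaussian concentration give, with probability at least $1-e^{-\eta}$,
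\[
\sup_{v\in\mc U}\Big|\sum_i\{\varphi_i(x_i^\top v)-\E\varphi_i(x_i^\top v)\}\Big|\le C\Big(\sum_iL_i^2\Big)^{1/2}\Big(\frac{Mt}\lambda\sqrt{\log d}+t\sqrt\eta\Big).
\]
Apply this to the functions of Step 1, conditionally on the noise, with $\eta=3\log d$. The right-hand side is at most $C(M+\lambda)t/C_2$. Apply it also to the functions $|z|\ind_{i\in O}$, with $\eta=o\log(en/o)+3\log d$ and a union bound over $|O|=o$. Using $o\le nm/\tau$, we get
\[
\sup_{v\in\mc U}\max_{|O|\le o}\sum_{i\in O}|x_i^\top v|\le C\tilde ot+C(M+\lambda)t/C_2.
\]

\step{Step 3: Conclusion}
Let $v$ lie on the boundary of $\mc U$, and consider the increment of the objective from $\beta^*$ to $\beta^*+v$. Since $\Psi$ is $1$-Lipschitz, outliers on a set $O$ lower it by at most $2\sum_{i\in O}|x_i^\top v|$. The penalty contributes at least $\lambda\|v\|_1-2\lambda\sqrt s\,t$, and \eqref{Mlarge} gives
\[
\lambda\sqrt s=C_2\sqrt{M(k+\tilde o)}\le5C_2M/\sqrt{C_1}.
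\]
Either $\|v\|_2=t$ or $\lambda\|v\|_1=Mt$. In both cases the increment is at least
\[
Mt\left(\frac1{120}-\frac C{C_2}-\frac{CC_2}{\sqrt{C_1}}\right).
\]
This is positive if $C_2$ and then $C_1$ are large enough. By convexity, every minimizer lies in $\beta^*+\mc U$. The failure probability is at most $2e^{-cM}+2d^{-3}\le d^{-2}$. \qed

\subsection{Proof of Theorem \ref{t:plant}}
Write $\Delta=\Delta_{k,o}(h)$, $p_0(z,u)=\phi(z)f(u)$ and $p_h(z,u)=\phi(z)f(u-hz)$. Define $\ell$ and $\nu$ for the pair $(p_0,p_h)$ as in Definition \ref{d:test}, so that $\int\ell^2/(k+o|\ell|)\,d\nu=\Delta/n$.

\step{Step 1: An intermediate law with the marginals of $p_0$}
Let $G=\{|\ell|\le k/(9o)\}$ and $\zeta=\frac{2\ell}{1-\ell}\ind_G$. Then $p_0\zeta=(p_h-p_0)\ind_G$, and $|\zeta|\le1/4$ because $o\ge k$. We have $k+o|\ell|\le10k/9$ on $G$, and $k+o|\ell|\le10o|\ell|$ off $G$. Hence
\begin{align}\label{twoparts}
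\int\zeta^2p_0=\int_G\frac{4\ell^2}{1-\ell}\,d\nu\le\frac{5k\Delta}n,\qquad
\int_{G^c}|p_h-p_0|=2\int_{G^c}|\ell|\,d\nu\le\frac{20o\Delta}n.
\end{align}
For an integrable function $H(z,u)$, define
\[
\mc KH=H-\phi(z)\int H\,dz-f(u)\int H\,du+p_0\iint H\,dz\,du.
\]
Then $\|\mc KH\|_1\le4\|H\|_1$. Also $\mc K(p_0\zeta)=p_0\tilde\zeta$, where $\tilde\zeta$ is the orthogonal projection of $\zeta$ in $L_2(p_0)$ onto the functions whose two conditional means vanish. Thus $|\tilde\zeta|\le1$ and $\int\tilde\zeta^2p_0\le5k\Delta/n$.

It follows that $\tilde p=p_0(1+\tilde\zeta)$ is a density with marginals $\phi$ and $f$. Since $\mc K(p_h-p_0)=p_h-\phi\otimes(f*\phi_h)$, we have
\[
\tilde p-p_h=\phi\otimes(f-f*\phi_h)-\mc K\big((p_h-p_0)\ind_{G^c}\big).
\]
By \eqref{plantcond} and \eqref{twoparts},
\begin{align}\label{closeTV}
\TV(\tilde p,p_h)\le\frac o{20n}+\frac{40o\Delta}n\le\frac o{10n}.
\end{align}

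\step{Step 2: A sparse mixture of these laws is close to the null}
Take $s$ disjoint blocks of $B=\lfloor d/s\rfloor$ coordinates. Let $\mc V$ be the set of unit vectors with one entry $s^{-1/2}$ in each block and zeros elsewhere. For a unit vector $v$, let $Q_v$ have density $1+\tilde\zeta(x^\top v,y)$ with respect to $P_0:=P_{0,f}$. Let $\bar Q$ be the average of $Q_v^{\otimes n}$ over $v\in\mc V$.

For each $u$, the Hermite expansion of $\tilde\zeta(\cdot,u)$ has no constant term. For $v,v'\in\mc V$, this gives
\[
0\le\E_{P_0}\big[\tilde\zeta(x^\top v,y)\tilde\zeta(x^\top v',y)\big]\le v^\top v'\,\frac{5k\Delta}n.
\]
For independent uniform $v,v'\in\mc V$, the overlap $U=s\,v^\top v'$ is binomial with parameters $s$ and $1/B$. Therefore
\[
1+\chi^2(\bar Q\,\|\,P_0^{\otimes n})\le\E d^{5\Delta U}=\Big(1+\frac{d^{5\Delta}-1}B\Big)^s\le e^{30\Delta}.
\]
The last inequality uses $d^{5\Delta}-1\le15\Delta d^{1/3}$ and $s/B\le2d^{-1/3}$. Hence $\TV(\bar Q,P_0^{\otimes n})\le0.1$.

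\step{Step 3: The adversary}
Draw $v$ uniformly from $\mc V$, and draw a clean sample $W_1\sim P_{hv,f}^{\otimes n}$. The laws $Q_v$ and $P_{hv,f}$ have the same covariate marginal. By \eqref{closeTV}, we can turn $W_1$ into $W_2\sim Q_v^{\otimes n}$ by changing only responses, independently across observations, each with probability at most $o/(10n)$. By Markov's inequality, more than $o$ responses change with probability at most $0.1$.

The marginal law of $W_2$ is $\bar Q$. By Step 2, we can extend the coupling by a sample $W_0\sim P_0^{\otimes n}$ with $\PP(W_0\ne W_2)\le0.1$.

Now let $\beta^*=0$, with clean sample $W_0$. The adversary draws $(v,W_1)$ from its conditional law given $W_0$. It reports $W_1$ if $W_1$ has the same covariates as $W_0$ and at most $o$ different responses. Otherwise it reports $W_0$. The report equals $W_1$ with probability at least $0.8$. Use the same internal randomness for the estimator in both models. With probability at least $0.8-\frac14-\frac14>0$,
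\[
\|\hat\beta(W_1)\|_q\le\mc E_q(\hat\beta;0,o)\quad\text{and}\quad\|\hat\beta(W_1)-hv\|_q\le\mc E_q(\hat\beta;s,0).
\]
The first assertion follows, since $\|hv\|_q=s^{1/q-1/2}h$.

For the second, note that $Q_{\pm v}$ is an i.i.d.\ contamination of $P_{\pm hv,f}$ at level $o$. Step 2 applies equally to $-\mc V$, so the mixtures over $\mc V$ and $-\mc V$ are within total variation $0.2$. No test between them has both errors at most $1/4$. The sets $h\mc V$ and $-h\mc V$ are at distance at least $h$, which gives the claim. \qed

\subsection{Proof of Theorem \ref{t:fano}}
With $\mc V$ and $B$ as above, at most $2^sB^{s/2}$ elements of $\mc V$ differ from a given element in fewer than $s/2$ blocks. Greedy selection gives at least $(\sqrt B/2)^s\ge e^{k/4}$ elements at mutual $\ell_q$ distance at least $s^{1/q-1/2}$.

Let $h<\rho(k,0)/50$. By \eqref{splitKL}, each $P_{hv,f}^{\otimes n}$ has Kullback--Leibler divergence at most $k/10$ from the common law $\{\mc N(0,I_d)\otimes(f*\phi_h)\}^{\otimes n}$. By Fano's inequality, identifying $v$ among the selected elements fails with probability at least $1-(k/10+\log2)/(k/4)>1/4$. Thus $R_q(s,0)\ge s^{1/q-1/2}h/2$. \qed

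\subsection{Proof of Theorem \ref{t:main}}
All statements are invariant under shifting and rescaling the noise, so we standardize $f$. Proposition \ref{p:lc} and \eqref{rhoprop} give
\begin{align}\label{omegarho}
\omega(C_0k,C_0o)\lesssim\rho(k,o).
\end{align}
Theorem \ref{t:path} with a one-point path now gives the upper bound in (i). We claim that every estimator satisfies
\begin{align}\label{claim}
\mc E_q(\hat\beta;s,0)+\mc E_q(\hat\beta;1,o)\gtrsim s^{1/q-1/2}\rho(k,o).
\end{align}
If $o<k$, then $\rho(k,o)\le2\rho(k,0)$, and Theorem \ref{t:fano} applies. If $o\ge k$, take any $h<10^{-4}\rho(k,o)$. By \eqref{splitD}, both $\Delta_{k,o}(h)$ and $\Delta_{k,o}(2h)$ are at most $10^{-3}$. Proposition \ref{p:lc} then gives \eqref{plantcond}, and Theorem \ref{t:plant} proves \eqref{claim}.

The left-hand side of \eqref{claim} is at most $2\mc E_q(\hat\beta;s,o)$, so (i) and (ii) follow. For (iii), use (i) and \eqref{omegarho} to apply Corollary \ref{c:path} with $a(s)=Cr(s,0)$ and $b(o)=Cr(1,o)$. Finally, let $\Lambda$ be the maximum in \eqref{price}. Part (ii) gives $\Pi_q\gtrsim\Lambda$, and part (iii) with $r=\Lambda R_q$ gives $\Pi_q\lesssim\Lambda$. \qed

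\subsection{Proof of Corollary \ref{c:size}}
Since $\Pi_2\ge1$, we may assume that $N$ is large when proving lower bounds on $\Pi_2$.

\step{Part (i)}
Let $\Lambda=\rho(k,o)/\{\rho(k,0)+\rho(\log d,o)\}$. If $o\le k$, then $\Lambda\le2$. Otherwise, \eqref{rhoprop} gives the three bounds
\[
\Lambda\le2o/k,\qquad\Lambda\le2\sqrt s,\qquad\Lambda\le\max\{4,2\sqrt{nk}/o\}.
\]
So either $\Lambda\le4$ or, on multiplying them, $\Lambda^3\le8\sqrt N$.

For the lower bound, take $f(u)\propto e^{-|u|}\ind_{|u|\le L}$ with $e^{-L}=N^{-1/6}$. Let $s=\lfloor N^{1/3}\rfloor$ and $o=\lceil nN^{-1/2}\rceil$. Lemma \ref{l:score}(c) with $\tau=1$ gives a split with $V(g_1)\lesssim N^{-1/6}$ and $I(g_2)\lesssim1$. Hence $\rho(k,o)\gtrsim N^{-1/3}$.

In any split with $I(g_2)<\infty$, the function $g_2$ is continuous. So $g_1$ carries both jumps of $f$, and $V(g_1)\ge N^{-1/6}$. Hence $\rho(k,0)\le N^{-1/2}$. By \eqref{rhoprop}, $\rho(\log d,o)\lesssim N^{-1/2}$. Thus $\Lambda\gtrsim N^{1/6}$.

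\step{Part (ii)}
Here constants may depend on $\alpha$. Put $\kappa=k/n$ and $\varepsilon=(k+o)/n$. For $\tau\ge1$, the interval in Lemma \ref{l:score} is $[(\alpha-1)/(1+\tau),\infty)$, and \eqref{mformula} gives $m\lesssim\tau^{1-\alpha}$. Hence
\[
\rho(k,o)\gtrsim\min\{\varepsilon\tau^{\alpha-1},\sqrt\kappa\,\tau^{\alpha/2-1}\}.
\]
If $\varepsilon\le\sqrt\kappa$, choose $\tau=(\sqrt\kappa/\varepsilon)^{2/\alpha}$. Together with $\rho(k,o)\gtrsim\varepsilon$, this shows in all cases that $\rho(k,o)\gtrsim\kappa^{1-1/\alpha}\varepsilon^{2/\alpha-1}+\varepsilon$.

Conversely, let $0<h<\rho(k,o)$, and take a split with $V(g_1)\le\varepsilon/h$ and $I(g_2)\le\kappa/h^2$. We have $g_1\le V(g_1)$ almost everywhere. Since $g_2(0)=0$, we also have $g_2(u)\le uI(g_2)/4$. Thus
\[
u^{\alpha-1}\lesssim\varepsilon/h+u\kappa/h^2\qquad(0<u\le1).
\]
Taking $u=\min\{1,\varepsilon h/\kappa\}$ gives $h\lesssim\varepsilon$ or $h^\alpha\lesssim\kappa^{\alpha-1}\varepsilon^{2-\alpha}$. This proves the formula for $R_2$.

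The ratio in \eqref{price} is bounded unless $k\le o\le\sqrt{nk}$. In that range, with $\vartheta=2/\alpha-1$, it is of order
\[
\min\big\{(o/k)^\vartheta,\ (\sqrt{nk}/o)^{1-\vartheta},\ (\sqrt s)^{1-\vartheta}\big\}.
\]
The three bases have product $\sqrt N$. So the minimum is at most $N^\gamma$, where $\gamma\{1/\vartheta+2/(1-\vartheta)\}=1/2$, that is, $\gamma=(\alpha-1)(2-\alpha)/(2\alpha)$. This order is attained at $s=\lfloor N^{1-\alpha/2}\rfloor$ and $o=\lceil nN^{-1/2}\rceil$, which is a point of $\mc S$. \qed

\subsection{Proof of Theorem \ref{t:dich}}
Here constants may depend on $f$. Suppose that $\Delta_{C_0k,C_0o}(h)\le1$. Lemma \ref{l:phi}(d) with $\psi=1$ gives
\[
\E\|f_{hZ}-f\|_1\le2\sqrt{C_0k/n}+2C_0o/n\le1.
\]
The left-hand side tends to $2$ as $h\to\infty$, so $h\le h_f$ for some constant $h_f$. Evaluating the Fourier transform at a small fixed frequency shows that $\|f_t-f\|_1\gtrsim|t|$ for $|t|\le2h_f$. Restricting to $1\le|Z|\le2$, we obtain
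\begin{align}\label{crude}
\omega(C_0k,C_0o)\lesssim\sqrt{k/n}+o/n.
\end{align}

\step{Part (i)}
If $o\ge k$, then $h=10^{-3}o/(nV(f))$ satisfies \eqref{plantcond}, by \eqref{splitD} with $g_2=0$ and by $\|f_t-f\|_1\le|t|V(f)$. Theorems \ref{t:plant} and \ref{t:fano} therefore give, on all of $\mc S$,
\[
R_2(s,o)\gtrsim(k+o)/n+\sqrt{k/(nI(f))}.
\]
If $I(f)<\infty$, this matches \eqref{crude}.

Suppose that $f$ has a jump. Integrating over an interval of length $|t|$ next to it gives $\|\sqrt{f_t}-\sqrt f\|_2^2\gtrsim|t|$ for small $t$. This extends to $|t|\le2h_f$, because $\|\sqrt{f_t}-\sqrt f\|_2\ge\|f_t-f\|_1/2$. Lemma \ref{l:phi}(a) gives $\omega(C_0k,C_0o)\lesssim(k+o)/n$, which again matches the lower bound.

In both cases the rate is additive, so Corollary \ref{c:path} bounds $\Pi_2(f)$.

\step{Part (ii)}
Fix $\eta>0$. We first find a split with $V(g_1)\le\eta$ and $I(g_2)<\infty$. The function $g=(f-\delta)_+$ has compact support. As $\delta\to0$, we have $V(f-g)=\int_{\{f\le\delta\}}|f'|\to0$, since $f'=0$ almost everywhere on $\{f=0\}$. Fix $\delta$ with $V(f-g)\le\eta/2$.

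Let $g_2=g*\varkappa$, where $\varkappa$ is a smooth density with $I(\varkappa)<\infty$, supported in a small neighborhood of $0$. If the neighborhood is small enough, then $V(g-g_2)\le\eta/2$, and $g_2\le f$ by uniform continuity. By the Cauchy--Schwarz inequality, $I(g_2)\le I(\varkappa)=:M$. Put $g_1=f-g_2$.

Now take
\[
s=\lfloor N^{1/3}\rfloor,\qquad h=\frac1{25}\sqrt{\frac k{nM}},\qquad o=\lceil10^3n\eta h\rceil.
\]
For large $n$, we have $(s,o)\in\mc S$ and $o\ge k$. By \eqref{splitD}, $\Delta_{k,o}(h)\le10^{-3}$. Since $f'\in L_1$, the ratio $\|f_t-f+tf'\|_1/|t|$ is bounded and tends to $0$ with $t$. As $\E Z=0$, it follows that $\|f*\phi_h-f\|_1/h\to0$. So \eqref{plantcond} holds for large $n$, and Theorem \ref{t:plant} gives
\[
\Pi_2(f)\ge\frac h{R_2(s,0)+R_2(1,o)}.
\]
By \eqref{crude} and $s\to\infty$, we have $\limsup R_2(1,o)/h\lesssim\eta$, with a constant that does not depend on $\eta$.

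Since $\sqrt f\notin H^1$, Plancherel's identity and Fatou's lemma give $\E\|\sqrt{f_{rZ}}-\sqrt f\|_2^2/r^2\to\infty$ as $r\to0$. We know from \eqref{crude} that $\omega(C_0k,0)\to0$. Lemma \ref{l:phi}(a) therefore gives $\omega(C_0k,0)/\sqrt{k/n}\to0$, and so $R_2(s,0)/h\to0$. Hence $\liminf\Pi_2(f)\gtrsim1/\eta$, and $\eta$ was arbitrary. \qed

\subsection{Proof of Theorem \ref{t:iid}}
The lower bound follows as in the proof of \eqref{claim}, using the last assertion of Theorem \ref{t:plant}. For the upper bound, standardize $f$ and divide the sample into two halves. Under i.i.d.\ contamination the halves are independent. Theorem \ref{t:path} and Proposition \ref{p:test} apply to each half, with only the constants changed.

\step{Step 1: Candidates}
On the first half, run Algorithm \ref{alg} for every one-point path, with $\mc G=\{f\}$ and a common $\tilde\beta$. Discard the runs that fail. This leaves at most $n^2$ candidates. With probability at least $1-1/d$, all are within $9d^A$ of $\beta^*$, and one of them, $b^\circ$, satisfies
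\begin{align}\label{good}
D_{k,o}(P_{b^\circ,f},P_{\beta^*,f})\le C,\qquad\|b^\circ-\beta^*\|_2\le\omega(Ck,Co).
\end{align}
Condition on the first half and on this event.

\step{Step 2: One-dimensional regressions}
For each unordered pair of distinct candidates $b,b'$, fix an order and put $v=(b'-b)/\|b'-b\|_2$. Map the second half to the pairs $(x_i^\top v,\ y_i-x_i^\top b)$. Their clean law is the one-dimensional model $P_{\gamma^*,f*\phi_{\varsigma^*}}$, where
\[
\gamma^*=v^\top(\beta^*-b),\qquad\varsigma^*=\|\beta^*-b-\gamma^*v\|_2,
\]
and $f*\phi_0$ means $f$. Consider the laws $P_{\gamma,f*\phi_\varsigma}$ with $\gamma,\varsigma\in d^{-A-2}\mathbb Z$, $|\gamma|\le9d^A$ and $0\le\varsigma\le9d^A$. There are at most $d^{10A}$ of them, and one is within total variation $1/n$ of the clean law.

Run lines 3--4 of Algorithm \ref{alg} on this family, at the levels $(\log d,0),\dots,(\log d,\bar o)$. Call the output $\hat P$, its slope $\hat\gamma$, and put $\pi\{b,b'\}=b+\hat\gamma v$. By Proposition \ref{p:test} and Lemma \ref{l:phi}(a),(b), with probability at least $1-n^2d^{-5}$, every pair that contains $b^\circ$ satisfies
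\[
D_{k,o}(\hat P,P_{\gamma^*,f*\phi_{\varsigma^*}})\le D_{\log d,o}(\hat P,P_{\gamma^*,f*\phi_{\varsigma^*}})\le C.
\]
For such a pair, write $b^\circ=b+\gamma^\circ v$. The map above sends $P_{b^\circ,f}$ to $P_{\gamma^\circ,f}$. By \eqref{good} and Lemma \ref{l:phi}(a),(b), we get $D_{k,o}(P_{\gamma^\circ,f},\hat P)\le C$. Part (c) then gives
\[
\|\pi\{b,b'\}-b^\circ\|_2=|\hat\gamma-\gamma^\circ|\le r:=\omega(Ck,Co).
\]

\step{Step 3: Selection}
Return a candidate $\hat b$ that minimizes $\max_{b'\ne b}\|\pi\{b,b'\}-b\|_2$ over $b$. This rule uses neither $s$ nor $o$. The criterion is at most $r$ at $b^\circ$, and hence at $\hat b$. If $\hat b\ne b^\circ$, both points are within $r$ of $\pi\{\hat b,b^\circ\}$. Therefore $\|\hat b-\beta^*\|_2\le3r\lesssim\rho(k,o)$, by Proposition \ref{p:lc}. \qed

\section{Proofs of the Propositions}\label{sec:props}
\subsection{Proof of Proposition \ref{p:test}}
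Couple the sample from $P^*$ with an i.i.d.\ sample from $P$, observation by observation. The number of differences is binomial with mean at most $k_j+o_j$. It exceeds $10(k_j+o_j)$ with probability at most $e^{-8(k_j+o_j)}\le d^{-8}$. Let $T^\circ$ be the statistic computed from the sample from $P$. At a level $l\ge j$ we have $|w|\le1/(k_l+o_l)$. Outside the exceptional event, therefore, $|T-T^\circ|\le22$ for every test at these levels.

Fix $l\ge j$ and $P'\in\bar{\mc P}_l$, and write $D=D_{k_l,o_l}(P,P')$. Since $dP=(1-\ell)\,d\nu$,
\[
\E T^\circ=-D,\qquad\mathrm{Var}(T^\circ)\le2n\int w^2d\nu\le2D/k_l,\qquad|w-\E w|\le2/k_l.
\]
Bernstein's inequality with $z=D/2+170A$ gives
\[
\PP(T^\circ\ge-D+z)\le\exp\Big(-\frac{k_lz^2}{4D+4z/3}\Big)\le e^{-k_lz/10}\le e^{-17Ak_l}.
\]
Take a union bound over $l$ and $P'$. With probability at least $1-d^{-5}$,
\[
T_{k_l,o_l}(P,P')\le200A-\tfrac12D_{k_l,o_l}(P,P')\qquad\text{for all }l\ge j\text{ and }P'\in\bar{\mc P}_l.
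\]
On this event $P\in\bigcap_{l\ge j}\mc C_l$, so the output $\hat P$ exists and lies in $\mc C_j$. By antisymmetry, $T_{k_j,o_j}(P,\hat P)=-T_{k_j,o_j}(\hat P,P)\ge-200A$. Hence $D_{k_j,o_j}(P,\hat P)\le800A$. \qed

\subsection{Proof of Proposition \ref{p:split}}
We have $\|g_1(\cdot-t)-g_1\|_1\le|t|V(g_1)$ and $\|\sqrt{g_2}(\cdot-t)-\sqrt{g_2}\|_2^2\le t^2I(g_2)/4$. Inequality \eqref{splitD} follows from the subadditivity and the upper bounds in Lemma \ref{l:phi}(a).

For a random variable $W\ge0$, put $\Ent(W)=\E W\log W-\E W\log\E W$. This functional is subadditive and positively homogeneous. The left-hand side of \eqref{splitKL} equals $\int\Ent(f(u-hZ))\,du$, so we may treat $g_1$ and $g_2$ separately. The Gaussian logarithmic Sobolev inequality $\Ent(H(Z)^2)\le2\E H'(Z)^2$ bounds the contribution of $g_2$ by $h^2I(g_2)/2$.

For a bounded interval $U$, let $p(u)=\PP(u-hZ\in U)$. Then
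\[
\Ent(\ind_U(u-hZ))=p\log(1/p)\le\sqrt{\min\{p,1-p\}}\le\exp\Big(-\frac{\mathrm{dist}(u,\partial U)^2}{4h^2}\Big).
\]
The integral over $u$ is at most $8h$. By the coarea formula, for almost every $z>0$ the set $\{g_1>z\}$ is, up to a null set, a union of $n_z$ bounded intervals, and $\int_0^\infty2n_z\,dz=V(g_1)$. Writing $g_1=\int_0^\infty\ind_{\{g_1>z\}}dz$ bounds its contribution by $4hV(g_1)$. \qed

\subsection{Proof of Proposition \ref{p:lc}}
Log-concavity gives $f\ge\sqrt{f_tf_{-t}}$. Thus $\frac12(f_t+f_{-t})-f\le\frac12(\sqrt{f_t}-\sqrt{f_{-t}})^2$. Averaging over $t=hZ$ and using Lemma \ref{l:phi}(a), we obtain
\[
\|f*\phi_h-f\|_1=2\int(f*\phi_h-f)_+\le\E\|\sqrt{f_{hZ}}-\sqrt{f_{-hZ}}\|_2^2\le\frac{2(k+o)}n\Delta_{k,o}(2h).
\]

For the second assertion, let $h>0$ satisfy $\Delta_{k,o}(h)\le1$. Since $\PP(|Z|\ge1)>1/4$, there is $t\ge h/2$ with $D_{k,o}(f_t,f_{-t})\le4$. Lemma \ref{l:phi}(d) with $\psi=1$ gives $\TV(f_t,f_{-t})\le2\sqrt{k/n}+4o/n<1/16$.

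Let $F$ be the distribution function of $f$. Then $\TV(f_t,f_{-t})\ge\sup_u\{F(u+t)-F(u-t)\}$. By Lemma \ref{l:score}(a), this is at least $1/16$ once $t\ge t_0=1/(4\|f\|_\infty)$. Hence $t<t_0$.

Take $\tau=k/((k+o)t)$ in \eqref{psi}. Lemma \ref{l:score}(a),(b) and Lemma \ref{l:phi}(d) give
\[
\frac{tm}4\le\int\psi\,(f_t-f_{-t})\le\sqrt{\frac{112(k+o)tm}n}+\frac{8o}n.
\]
So $tm\le C(k+o)/n$. The split of Lemma \ref{l:score}(c) then satisfies $tV(g_1)\le C(k+o)/n$ and $t^2I(g_2)\le22(\tau t)(tm)\le Ck/n$. Therefore $h\le2t\le C\rho(k,o)$. \qed

\section{Auxiliary Lemmas}
For $a,b\ge0$, put
\[
\Phi(a,b)=\frac{(a-b)^2}{k(a+b)+o|a-b|},\qquad\text{so that}\qquad D_{k,o}(P,P')=\frac n2\int\Phi(p,p').
\]

\begin{lemma}\label{l:phi}
Let $k>0$ and $o\ge0$.
\begin{enumerate}
\item[(a)] $\Phi$ is subadditive, and $D_{k,o}$ does not increase when the same map is applied to both laws. Moreover,
\[
\frac{(\sqrt a-\sqrt b)^2}{k+o}\le\Phi(a,b)\le\min\Big\{\frac{|a-b|}{k+o},\ \frac{2(\sqrt a-\sqrt b)^2}k\Big\}.
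\]
\item[(b)] $\Phi(a,c)\le6\Phi(a,b)+6\Phi(b,c)$ for all $a,b,c\ge0$. The same inequality holds for $D_{k,o}$.
\item[(c)] In any dimension, if $D_{k,o}(P_{\beta,f},P_{\beta',g})\le K$ for some density $g$, then $\|\beta-\beta'\|_2\le\omega(12Kk,12Ko)$.
\item[(d)] If $|\psi|\le1$ and $D=D_{k,o}(P,P')$, then
\[
\int|\psi||p-p'|\le\Big(\frac{2kD}n\int\psi^2(p+p')\Big)^{1/2}+\frac{2oD}n.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\Phi(a,b)=(a+b)\varphi(\frac{a-b}{a+b})$, where $\varphi(\ell)=\ell^2/(k+o|\ell|)$ is convex. So $\Phi$ is convex and positively homogeneous, which gives the first two claims. The bounds follow from $|a-b|\le a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$.

(b) Let $a\le c$ and $b_0=(a+c)/2$. The function $\Phi$ increases when one argument moves away from the other. If $b\ge b_0$, then $\Phi(a,b)\ge\Phi(a,b_0)\ge\Phi(a,c)/4$. Otherwise, $\Phi(b,c)\ge\Phi(b_0,c)\ge\Phi(a,c)/6$.

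(c) Let $h=\|\beta-\beta'\|_2$. The divergence equals both $\E D_{k,o}(f_{hZ},g)$ and $\E D_{k,o}(f_{-hZ},g)$. By (b), $\Delta_{k,o}(2h)\le12K$, that is, $\Delta_{12Kk,12Ko}(2h)\le1$.

(d) Let $W$ be the left-hand side. The Cauchy--Schwarz inequality gives $W^2\le\frac{2D}n\{k\int\psi^2(p+p')+oW\}$. Solving for $W$ gives the claim.
\end{proof}

\begin{lemma}\label{l:score}
Let $f$ be log-concave and upper semicontinuous, with distribution function $F$, and let $\xi\sim f$. For $\tau>0$, define $\psi$ and $m$ by \eqref{psi}. Let $[u_-,u_+]$ be the closed, possibly unbounded, interval on which $-\log f$ has a subgradient in $[-\tau,\tau]$. Put $m_0=f(u_-)+f(u_+)$, with $f(\pm\infty)=0$. Then
\begin{align}\label{mformula}
m=m_0+\frac1\tau\int_{u_-}^{u_+}S^2f,
\end{align}
and the following hold.
\begin{enumerate}
\item[(a)] If $0\le t\le1/(4\|f\|_\infty)$, then $F(u+t)-F(u-t)\ge tf(u)/4$ for all $u$, and $\E[\psi(\xi+t)-\psi(\xi-t)]\ge tm/4$.
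\item[(b)] If $|z|\le1/\tau$, then $\E\psi(\xi+z)^2\le7m/\tau$.
\item[(c)] There is a split with $V(g_1)\le10m_0\le10m$ and $I(g_2)\le22\tau m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\psi=-1$ to the left of $u_-$ and $\psi=1$ to the right of $u_+$. In between, $\psi=S/\tau$ and $f'=-Sf$ almost everywhere. Integration by parts gives \eqref{mformula}. The subgradient inequality gives
\begin{align}\label{envelope}
f(u')\le f(u)e^{\tau|u'-u|}\qquad\text{for }u\in[u_-,u_+]\text{ and }u'\in\R.
\end{align}

(a) By reflection, assume that $F(u)\le1/2$. The hazard rate $f/(1-F)$ of a log-concave density is nondecreasing, and $F\le3/4$ on $[u,u+t]$. So $f\ge f(u)/4$ on this interval, which proves the first claim. The second follows from
\[
\E[\psi(\xi+t)-\psi(\xi-t)]=\int\{F(u+t)-F(u-t)\}\,d\psi(u).
\]

(b) Outside $[u_-,u_+]$ we have $|S|\ge\tau$, so $\PP(\xi\notin[u_-,u_+])\le m_0/\tau$. Hence $\E\psi(\xi)^2\le m/\tau$ by \eqref{mformula}. By \eqref{envelope},
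\[
\E|\psi(\xi+z)-\psi(\xi)|=\int|F(u)-F(u-z)|\,d\psi(u)\le em/\tau.
\]
Since $|\psi|\le1$, we get $\E\psi(\xi+z)^2\le(1+2e)m/\tau$.

(c) Let $\chi(u)=\min\{1,\tau\,\mathrm{dist}(u,\R\setminus[u_-,u_+])\}$, and put $g_2=\chi^2f$ and $g_1=f-g_2$. Let $U=\{u\in[u_-,u_+]:\chi(u)<1\}$. By \eqref{envelope}, $\int_Uf\le em_0/\tau$. Therefore
\[
I(g_2)\le8\tau^2\int_Uf+2\int_{u_-}^{u_+}S^2f\le22\tau m.
\]
On $(-\infty,u_-]$ and on $[u_+,\infty)$, the function $g_1=f$ is monotone, with combined variation $m_0$. In between, $|g_1'|\le3\tau f\ind_U$. Thus $V(g_1)\le(1+3e)m_0\le10m_0$.
\end{proof}

\end{document}
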